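# Equilibria of Opinions with Rational and Irrational Social Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which biases allow a network of biased individuals to have infinitely many equilibria. For the biased assimilation model of Dandekar, Goel and Lee, continua of interior equilibria were known at the biases $1$ and $2$, where the equilibrium equations are linear. We show that the answer depends on the arithmetic of the bias. First, under a common irrational bias, every network with symmetric weights has finitely many equilibria. Among such networks with possibly different biases in $(0,1]$, an individual of bias $\beta$ can have infinitely many equilibrium opinions if and only if $\beta$ is rational. The unweighted $8$-cycle with common bias $1/2$ already has a closed curve of equilibria. Next, on directed networks, finiteness holds for every common transcendental bias but fails at $1-1/\sqrt2$. Finally, for symmetric weights and a common irrational bias, we confirm the conjecture of Chen et al. that most interior equilibria are unstable.

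## 1 Introduction

### 1.1 Background

People tend to give more weight to evidence that agrees with what they already believe. Dandekar, Goel and Lee [1] built this effect into DeGroot averaging and showed that it can polarize a two-island network. Chen, Qin, Li, Qi, Buchhorn and Shi [2] then computed the interior equilibria of star graphs, and of complete and cycle graphs for certain biases. They proposed to count equilibria on other graphs by algebraic elimination, and conjectured that most interior equilibria are unstable. Xia et al. [3] analyzed the stability of consensus and polarization on strongly connected networks.

A count presupposes that the equilibria are finite in number, and this can fail. Stars and some cycles have continua of equilibria at the biases $1$ and $2$ [2, 3]. These are the two biases at which the equations for an interior equilibrium are linear. To our knowledge, nobody has asked whether they are the only exceptions, and no finiteness theorem for general networks is available. In other models the question has received attention. Continua occur in nonlinear consensus and Kuramoto networks [4, 5], while binary belief propagation always has finitely many fixed points [6].

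### 1.2 The Model

Let $\mathrm V=\{1,\dots,n\}$ be a set of individuals. Individual $i$ has a nonempty neighbor set $\mathrm N_i\subseteq \mathrm V\setminus\{i\}$, weights $w_{ij}>0$ for $j\in \mathrm N_i$, a self-weight $w_{ii}>0$, and a bias $b_i>0$. Put $d_i=\sum_{j\in \mathrm N_i}w_{ij}$ and $\mathbf s_i(t)=\sum_{j\in \mathrm N_i}w_{ij}x_j(t)$. The opinions $x_i(t)\in[0,1]$ evolve by

$$
x_i(t+1)=\frac{w_{ii}x_i(t)+x_i(t)^{b_i}\mathbf s_i(t)}{w_{ii}+x_i(t)^{b_i}\mathbf s_i(t)+(1-x_i(t))^{b_i}(d_i-\mathbf s_i(t))}. \tag{1}
$$

We call the network *undirected* if its graph is undirected and connected and $w_{ij}=w_{ji}$. For a *directed* network none of this is required. The bias is *common* if all $b_i$ equal one number $b$.

Let $\mathbb E\subseteq[0,1]^n$ be the set of equilibria of (1). Those in $(0,1)^n$ are called *interior*. Individual $i$ is *mobile* if $x_i$ takes infinitely many values on $\mathbb E$, and *pinned* otherwise. Thus $\mathbb E$ is finite exactly when everybody is pinned.

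We use the coordinates and functions

$$
y_i=2x_i-1,\qquad \lambda_i=1-b_i,\qquad \varphi_\lambda(y)=\tanh(\lambda\operatorname{artanh}y).
$$

An opinion $y_i=\pm1$ never changes. If $|y_i|<1$, subtracting $x_i(t)$ from (1) shows that the increment has the sign of $\sum_{j\in \mathrm N_i}w_{ij}y_j-d_i\varphi_{\lambda_i}(y_i)$, as in [2, Lemma 1]. Hence $y$ is an equilibrium if and only if

$$
d_i\,\varphi_{\lambda_i}(y_i)=\sum_{j\in \mathrm N_i}w_{ij}y_j\qquad\text{for every } i \text{ with } |y_i|<1. \tag{2}
$$

### 1.3 Contributions

We first show that continua do not require linear equations. They occur on the $8$-cycle at the common biases $1/2$ and $3/2$. Moreover, an individual of any rational bias in $(0,1)$ is mobile in some undirected network whose only other biases are $1/2$ and $1$.

Our main result is the converse. In an undirected network, every individual with an irrational bias is pinned, provided the irrational biases lie all inside or all outside $(1,2)$. No genericity of the weights is assumed. Consequently, for each $n$ only finitely many common biases permit a continuum on an undirected network with $n$ nodes, and the conjecture of [2] holds on such networks at all other common biases. On directed networks, a common irrational bias does not guarantee finiteness, but a common transcendental bias does. We do not determine the full list of rational *common* biases that permit a continuum.

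Section 2 constructs the continua. Section 3 proves the finiteness results, and Section 4 concludes.

**Notation.** A *germ* is a germ of a real-analytic function at $s=0$. For germs $f,g$, we write $f\wedge g$ for the two-variable germ $f(s)g(s')-g(s)f(s')$. We put $\tau(z)=\varphi_2(z)=2z/(1+z^2)$. The imaginary unit is $\mathrm i$, and $\mathbf 1$ is the all-ones vector. For vectors, $p<q$ means that $p\le q$ in every coordinate and $p\ne q$.

## 2 Equilibrium Continua

This section gives the two constructions. The first is an ingredient of the second.

### 2.1 A Closed Curve on the Cycle

**Theorem 1.** *Consider the cycle with unit edge weights on $n\equiv0\pmod 8$ nodes. For the common bias $b=1/2$ or $b=3/2$, it has a nonconstant closed curve of interior equilibria.*

*Proof.* Let $\gamma=(\sqrt5-1)/2$, so that $1-\gamma=\gamma^2$ and $1+\gamma=1/\gamma$. We use Jacobi elliptic functions with modulus $k=\sqrt\gamma$, complementary modulus $k'=\gamma$, and quarter period $K$. For $h=K/2$, the half-period values are $\operatorname{sn}^2h=1/(1+k')=\gamma$ and $\operatorname{cn}h=\gamma$. The addition formula gives

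$$
\operatorname{cn}(u+h)+\operatorname{cn}(u-h)=\frac{2\operatorname{cn}u\operatorname{cn}h}{1-k^2\operatorname{sn}^2u\operatorname{sn}^2h}=\frac{2\operatorname{cn}u}{1+\gamma\operatorname{cn}^2u}.
$$

Put $z_j=k\operatorname{cn}(u+jh)\in(-1,1)$. Since $\operatorname{cn}(u+2K)=-\operatorname{cn}u$, for every real $u$ we have

$$
z_{j-1}+z_{j+1}=\tau(z_j),\qquad z_{j+4}=-z_j. \tag{3}
$$

The $8$-periodic sequence $y_j=\tau(z_j)$ therefore satisfies

$$
y_{j-1}+y_{j+1}=z_{j-2}+2z_j+z_{j+2}=2z_j=2\varphi_{1/2}(y_j).
$$

This is (2) for $b=1/2$. The sequence $(-1)^jy_j$ satisfies (2) for $b=3/2$. Varying $u$ gives the curves. $\Box$

The first recurrence in (3) is a McMillan map, and its elliptic solutions are known from saturable Schrödinger lattices [7]. The choice of modulus is what makes them solve (2) as well.

### 2.2 Arbitrary Rational Biases

**Theorem 2.** *For every rational $\beta\in(0,1)$, there is an undirected network with all biases in $\{\beta,1/2,1\}$ that has an arc of interior equilibria along which the opinion of an individual of bias $\beta$ is nonconstant.*

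*Proof.* We find an identity $\sum_ic_i\,y_i\wedge\varphi_{\lambda_i}(y_i)=0$ with $c_i>0$, and then build a network from it. Put $Q(\zeta)=\tau(\zeta)\wedge\zeta$. Let $\mathcal S$ be the real span of the $Q(\zeta)$ over all germs with $\zeta(0)=0$. Congruences below are modulo $\mathcal S$.

*Step 1. Every element of $\mathcal S$ is a combination, with positive coefficients, of terms $Q(\zeta)$ with $|\zeta(0)|<1$.*

Let $\zeta(0)=0$. As $\operatorname{cn}$ has a simple zero at $K$, we can write $\zeta=k\operatorname{cn}u$ for a germ $u$. Define $z_j$ as above, so that $z_0=\zeta$. By (3),

$$
\sum_{j=0}^7Q(z_j)=\sum_{j=0}^7(z_{j-1}+z_{j+1})\wedge z_j=0 .
$$

Thus $-Q(\zeta)=\sum_{j=1}^7Q(z_j)$, which removes negative coefficients.

*Step 2. For real $\sigma,\nu\ne0$ put*

$$
F_\sigma=\frac{s}{s^2+\sigma^2},\qquad Y(\sigma,\nu)=(\sigma^2-\nu^2)\,F_\sigma\wedge F_\nu .
$$

*All $Y(\sigma,\nu)$ with $|\sigma|\ne|\nu|$ are congruent to a single element $Y_0$.*

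The expression $Y(\sigma,\nu)$ is symmetric in $\sigma$ and $\nu$. Scaling the variables by $\nu$ preserves $\mathcal S$ and carries $Y(\sigma,\nu)$ to $Y(\sigma/\nu,1)$. It therefore suffices to show that all $Y(\sigma):=Y(\sigma,1)$ with $\sigma\notin\{0,\pm1\}$ are congruent.

We use three choices of $\zeta$. First, $Q(s/\sigma)=2F_\sigma\wedge s$, so $F_\sigma\wedge s\equiv0$.

Second, partial fractions give

$$
\tau\big((\sigma-\sigma^{-1})F_1\big)=\frac{2}{\sigma+\sigma^{-1}}\Big[(\sigma^2-1)F_\sigma-(\sigma^{-2}-1)F_{1/\sigma}\Big]. \tag{4}
$$

Wedging with $F_1$ yields $Y(\sigma)\equiv Y(1/\sigma)$.

Third, let $e_1,e_2,e_3$ be the elementary symmetric functions of $\sigma_1,\sigma_2,\sigma_3$. Call this triple *admissible* if $e_1+e_3=0$ and the $|\sigma_j|$ are distinct and different from $0$ and $1$. Then $e_1\neq0$ and $1+e_2=\prod_j(1+\sigma_j)\ne0$. Take

$$
\zeta=\frac{s^3-e_2s}{e_1(s^2+1)}=\frac{s-(1+e_2)F_1}{e_1}.
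$$

We have $(s^3-e_2s)^2+e_1^2(s^2+1)^2=\prod_j(s^2+\sigma_j^2)$ and $\sigma_j^2+e_2=\prod_{l\ne j}(\sigma_j+\sigma_l)$. Partial fractions in $s^2$ then give

$$
\tau(\zeta)=2e_1\sum_{j=1}^3\frac{(\sigma_j^2-1)F_{\sigma_j}}{\prod_{l\ne j}(\sigma_j-\sigma_l)} .
$$

Wedging with $\zeta$ shows that $\sum_jY(\sigma_j)/\prod_{l\ne j}(\sigma_j-\sigma_l)\equiv0$, that is,

$$
Y(\sigma_3)-Y(\sigma_1)\equiv\frac{\sigma_3-\sigma_1}{\sigma_2-\sigma_1}\big(Y(\sigma_2)-Y(\sigma_1)\big). \tag{5}
$$

Fix $\sigma_1\notin\{0,\pm1\}$ and put $\sigma_3=-(\sigma_1+\sigma_2)/(1+\sigma_1\sigma_2)$. For all but finitely many $\sigma_2$, both $(\sigma_1,\sigma_2,\sigma_3)$ and $(1/\sigma_1,1/\sigma_2,\sigma_3)$ are admissible. Subtract the two instances of (5) and use $Y(1/\sigma)\equiv Y(\sigma)$. The result is

$$
\frac{2(\sigma_1+\sigma_2)}{\sigma_2-\sigma_1}\big(Y(\sigma_2)-Y(\sigma_1)\big)\equiv0 .
$$

So each $Y(\sigma_1)$ is congruent to $Y(\sigma_2)$ for all but finitely many $\sigma_2$. This proves the claim.

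*Step 3. Write $1-\beta=p/q$ with positive integers $p,q$. Then $\varphi_q(F_1)\wedge\varphi_p(F_1)\in\mathcal S$.*

For a positive integer $m$,

$$
\varphi_m(z)=\frac{(1+z)^m-(1-z)^m}{(1+z)^m+(1-z)^m}.
$$

This odd real rational function has only simple poles, which are purely imaginary or at infinity. It is therefore a real combination of $z$ and of functions $\tau(az)$ with $a>0$. By (4), $\varphi_m(F_1)$ is a combination of the germs $E_\sigma=\sigma F_\sigma+\sigma^{-1}F_{1/\sigma}$ with $\sigma\ge1$.

Let $\mu(a)=a/(a^2-1)$ for positive $a\neq1$, and $\mu(1)=0$. Step 2 says that $\sigma F_\sigma\wedge\nu F_\nu\equiv\mu(\sigma/\nu)Y_0$ for all $\sigma,\nu>0$. Since $\mu(1/a)=-\mu(a)$,

$$
E_\sigma\wedge E_\nu\equiv\Big[\mu(\tfrac\sigma\nu)+\mu(\sigma\nu)+\mu(\tfrac1{\sigma\nu})+\mu(\tfrac\nu\sigma)\Big]Y_0=0 .
$$

The claim follows by bilinearity.

*Step 4. Construction of the network.*

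Put $y_1=\varphi_q(F_1)$ and $z_1=\varphi_p(F_1)=\varphi_{1-\beta}(y_1)$. Apply Step 1 to $-y_1\wedge z_1\in\mathcal S$. We obtain germs $y_i$ and $z_i=\varphi_{1/2}(y_i)$ for $2\le i\le N$, with values in $(-1,1)$, and numbers $c_i>0$, such that $\sum_{i=1}^Nc_i\,y_i\wedge z_i=0$. With $C=\operatorname{diag}(c_i)$, this reads

$$
y(s)^\top Cz(s')=z(s)^\top Cy(s') \tag{6}
$$

on a small interval. Let $Z\subseteq\mathbb R^N$ be the span of the vectors $z(s)$. Let $\Pi$ be the orthogonal projection onto $Z$, and $\Pi^\perp=I-\Pi$.

The left side of (6) is linear in $z(s')$ and the right side is linear in $z(s)$. Their common value thus defines a symmetric bilinear form on $Z$. Hence there is a symmetric matrix $B$ with $Bz(s)=\Pi Cy(s)$. Put $\eta=\Pi^\perp Cy/M$, with $M$ so large that all $|\eta_i|<1$. Then

$$
A=\begin{pmatrix}0&C&0\\ C&-B&-M\Pi^\perp\\ 0&-M\Pi^\perp&0\end{pmatrix},\quad v=\begin{pmatrix}y\\ z\\ \eta\end{pmatrix}\quad\text{satisfy}\quad Av=\begin{pmatrix}Cz\\0\\0\end{pmatrix}.
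$$

We remove the signs and loops of $A$ by the standard covering construction for signed graphs. Take nodes $(\alpha,\epsilon,\delta)$ with $1\le\alpha\le3N$ and $\epsilon,\delta\in\{\pm1\}$. Whenever $A_{\alpha\alpha'}\ne0$, join $(\alpha,\epsilon,\delta)$ to $(\alpha',\epsilon\operatorname{sgn}A_{\alpha\alpha'},-\delta)$ with weight $|A_{\alpha\alpha'}|$. These weights are symmetric and there are no loops.

Give $(\alpha,\epsilon,\delta)$ the opinion $\epsilon v_\alpha(s)$. Give it bias $\beta$ if $\alpha=1$, bias $1/2$ if $2\le\alpha\le N$, and bias $1$ otherwise. The weighted sum of its neighbors' opinions is $\epsilon(Av)_\alpha$. For $\alpha\le N$ this sum is $\epsilon c_\alpha z_\alpha$ and the degree is $c_\alpha$, so (2) holds. For $\alpha>N$ both sides of (2) vanish. Since $y_1$ is nonconstant, the connected component of $(1,1,1)$ is the required network. $\Box$

## 3 The Isolated Equilibria

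We now show that the rationality used above is necessary.

### 3.1 Equilibrium Arcs

Sets definable in the real exponential field $\mathbb R_{\exp}$ are finite unions of connected real-analytic cells [8, 9]. In particular, a definable subset of $\mathbb R$ is finite or contains an interval.

**Lemma 1.** *If individual $i$ of a directed or undirected network is mobile, then there are a set $J\ni i$ and an arc of equilibria $y(s)$ of the following form. For $j\notin J$, the coordinate $y_j$ is constant. For $j\in J$, we have $y_j=\tanh u_j$ for a germ $u_j$ with $u_j'(0)\ne0$.*

*Proof.* The coordinate $y_i$ takes infinitely many values on the equilibria in some relatively open face of the cube. By (2) these equilibria form a definable set, so $y_i$ is nonconstant on one of its analytic cells. Take an analytic arc in that cell along which $y_i$ is nonconstant. Choose its base point away from the critical points of the nonconstant coordinates. $\Box$

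### 3.2 Main Results

**Theorem 3.** *Let the network be undirected. Suppose that the irrational biases either all lie in $(1,2)$ or all lie outside $(1,2)$. Then every individual with an irrational bias is pinned. In particular, $\mathbb E$ is finite under any common irrational bias.*

The hypothesis on the biases cannot simply be dropped. For any $\beta\in(0,1)$, the three-node path with unit weights and biases $(\beta,1,2-\beta)$ has the equilibria $y=(s,\varphi_{1-\beta}(s),-s)$.

Theorems 2 and 3, together with the star of [2, Theorem 3] for $\beta=1$, give the following classification.

**Corollary 1.** *Let $\beta\in(0,1]$. An individual of bias $\beta$ is mobile in some undirected network with all biases in $(0,1]$ if and only if $\beta$ is rational.*

The symmetry of the weights is essential in Theorem 3.

**Theorem 4.** *Under a common transcendental bias, every directed network has finitely many equilibria. Under the common bias $1-1/\sqrt2$, some strongly connected directed network on $16$ nodes has infinitely many interior equilibria.*

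The last two results concern the counting questions of [2].

**Proposition 1.** *Fix $n$. The common biases for which some undirected network on $n$ nodes has infinitely many equilibria form a finite subset of $\mathbb Q\cap(0,2]$.*

**Proposition 2.** *Consider an undirected network with common bias $b$ for which $\mathbb E$ is finite, as is the case when $b$ is irrational or $b>2$. Then it has strictly more unstable than Lyapunov stable interior equilibria.*

### 3.3 Key Lemma

Let $U$ be a $\mathbb Q$-vector space of germs that contains $\mathbb R$, with $U/\mathbb R$ of finite dimension $r$. Inside the field of complex meromorphic germs, form

$$
\mathbb F=\mathbb C(f,e^f:f\in U).
$$

Let $\Omega$ be the space of Kähler differentials of $\mathbb F$ over $\mathbb C$. The symbol $\mathrm d$ denotes this algebraic differential, and a prime denotes the derivative in $s$. We recall that $\dim_{\mathbb F}\Omega$ is the transcendence degree of $\mathbb F$, which is finite. Also, $\mathrm dh$ lies in the span of $\mathrm dh_1,\dots,\mathrm dh_m$ exactly when $h$ is algebraic over $\mathbb C(h_1,\dots,h_m)$.

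For $f\in U$ put

$$
\omega(f)=e^{-f}\,\mathrm de^f-\mathrm df .
$$

These forms are closed, depend $\mathbb Q$-linearly on $f$, and vanish for constant $f$. Let $W$ be their $\mathbb F$-span. Given a basis $v_1,\dots,v_r$ of $U$ modulo $\mathbb R$, write $\omega_a=\omega(v_a)$.

We use the following theorem of Ax [10, Theorem 3]. Let $\Delta$ be a set of derivations of a field whose common constants are $\mathbb C$. Let $v_1,\dots,v_r$ be $\mathbb Q$-independent modulo $\mathbb C$, and let $t_a\ne0$ satisfy $\delta t_a=t_a\,\delta v_a$ for all $\delta\in\Delta$. Then

$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(v_1,\dots,v_r,t_1,\dots,t_r)\ge r+\operatorname{rank}(\delta v_a)_{\delta,a}.
$$

The next lemma restates it in the form we need.

**Lemma 2.** *(i) If $\mathrm dh\in W$, then $h\in\mathbb C$. (ii) The forms $\omega_1,\dots,\omega_r$ are linearly independent over $\mathbb F$.*

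*Proof.* The $\mathbb F$-linear map $\mathrm dh\mapsto h'$ from $\Omega$ to meromorphic germs annihilates $W$. This gives (i).

Let $\Delta$ be the annihilator of $W$ among the $\mathbb C$-derivations of $\mathbb F$. By (i), its common constants are $\mathbb C$. An element $\delta\in\Delta$ is determined by the values $\delta v_a$. The rank in Ax's theorem, applied with $t_a=e^{v_a}$, is therefore $\dim\Delta=\dim\Omega-\dim W$. The theorem gives $\dim W\ge r$. $\Box$

**Lemma 3.** *For $1\le j\le N$, let $c_j,\rho_j$ be real numbers and let $f_j$ be a germ with $f_j'(0)\ne0$ and $f_j,\rho_jf_j\in U$. Assume that $c_j>0$ and $0<\rho_j<1$ whenever $\rho_j$ is irrational. If*

$$
\sum_{j=1}^Nc_j\tanh(\rho_jf_j)\,\mathrm d\tanh f_j\in\mathrm d\mathbb F, \tag{7}
$$

*then every $\rho_j$ is rational.*

Step 2 below is in the spirit of Risch's theorem on implicitly elementary integrals [11]. The use of the nearest pole of $\tanh$ in Step 3 is familiar from the identification of neural networks [12].

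*Proof.* Group the indices into classes $1,\dots,L$, putting $j$ and $l$ together if $f_j$ is a real affine function of $f_l$. Suppose that class $1$ contains an index with irrational $\rho_j$.

Let $g_\ell$ be one of the $f_j$ of class $\ell$. Let $U_\ell$ be the $\mathbb Q$-span of $\mathbb R$ and of all $f_j,\rho_jf_j$ in that class. Every element of $U_\ell$ is an affine function of $g_\ell$. Hence $U_\ell\cap U_1=\mathbb R$ for $\ell\ne1$. Choose the basis $v_1,\dots,v_r$ so that $v_1,\dots,v_k$ is a basis of $U_1$ modulo $\mathbb R$.

*Step 1. We derive further exactness relations from (7).*

Let $\mathcal P_\ell$ be the real polynomial ring in formal variables $T_f$, $f\in U_\ell$. Inside a differential form, $T_f$ is evaluated as $\tanh f$. For a $\mathbb Q$-linear map $\theta:U\to\mathbb R$ vanishing on $\mathbb R$, define a derivation of each $\mathcal P_\ell$ by

$$
\partial_\theta T_f=\theta(f)(1-T_f^2).
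$$

Let $\partial_1,\dots,\partial_r$ correspond to the maps dual to $v_1,\dots,v_r$, so that $\partial_\theta=\sum_a\theta(v_a)\partial_a$. We have $\mathrm d\tanh f=(1-\tanh^2f)(\mathrm df+\omega(f))$, and $\mathrm df$ is a multiple of $\mathrm dg_\ell$ for $f\in U_\ell$. Hence

$$
\mathrm d(G\,\mathrm dg_\ell)=\sum_a\omega_a\wedge(\partial_aG)\,\mathrm dg_\ell\qquad(G\in\mathcal P_\ell), \tag{8}
$$

where $\wedge$ is now the exterior product of forms.

Call a tuple $(G_1,\dots,G_L)$, with $G_\ell\in\mathcal P_\ell$, *integrable* if

$$
\sum_\ell G_\ell\,\mathrm dg_\ell=\mathrm dh+\sum_ah_a\omega_a\qquad\text{for some }h,h_a\in\mathbb F. \tag{9}
$$

Applying $\mathrm d$ to (9) and using (8) gives

$$
\sum_a\omega_a\wedge\Big(\sum_\ell\partial_aG_\ell\,\mathrm dg_\ell+\mathrm dh_a\Big)=0.
$$

The $\omega_a$ are independent. By Cartan's lemma there are $h_{aa'}=h_{a'a}\in\mathbb F$ with

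$$
\sum_\ell\partial_aG_\ell\,\mathrm dg_\ell+\mathrm dh_a=\sum_{a'}h_{aa'}\,\omega_{a'}. \tag{10}
$$

Thus every $\partial_\theta$ maps integrable tuples to integrable tuples.

Write $f_j=\kappa_jg_\ell+\gamma_j$ for $j$ in class $\ell$, and from now on let

$$
G_\ell=\sum_{j\text{ in class }\ell}c_j\kappa_j\,T_{\rho_jf_j}\big(1-T_{f_j}^2\big).
$$

By (7), this tuple is integrable. Fix $\theta$. For each $\ell\ne1$, the equality $U_\ell\cap U_1=\mathbb R$ lets us choose $\theta_\ell$ equal to $\theta$ on $U_1$ and to zero on $U_\ell$. Apply $\partial_{\theta_2},\dots,\partial_{\theta_L}$, and then powers of $\partial_\theta$. We find that $(\partial_\theta^mG_1,0,\dots,0)$ is integrable for every $m\ge L-1$.

*Step 2. As a function of $\xi=g_1$, each $\partial_\theta^mG_1$ with $m\ge L$ is the derivative of a meromorphic function on $\mathbb C$.*

Let $H=\partial_\theta^{m-1}G_1$, and consider (9) and (10) for the tuple $(H,0,\dots,0)$. For $a>k$ we have $\partial_aH=0$, so $\mathrm dh_a\in W$. By Lemma 2, $h_a$ is constant and $h_{aa'}=0$ for all $a'$. By symmetry, the right side of (10) involves only $\omega_1,\dots,\omega_k$, for every $a$. Hence $h_*=-\sum_a\theta(v_a)h_a$ satisfies

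$$
\mathrm dh_*-(\partial_\theta H)\,\mathrm dg_1\in\operatorname{span}_{\mathbb F}(\omega_1,\dots,\omega_k).
$$

It follows that $h_*'=(\partial_\theta H)g_1'$. It also follows that $h_*$ is algebraic over $\mathbb C(g_1,e^{v_1},\dots,e^{v_k})$.

Use $\xi=g_1$ as the local coordinate. Then $h_*$ is algebraic over the field $\mathcal M$ of meromorphic functions of $\xi\in\mathbb C$, and its $\xi$-derivative $\partial_\theta H$ belongs to $\mathcal M$. Let $h_*^D+\alpha h_*^{D-1}+\dots=0$ be its minimal equation over $\mathcal M$. Differentiation gives an equation of lower degree, whose coefficients must all vanish. The coefficient of $h_*^{D-1}$ shows that $\partial_\theta H$ is the $\xi$-derivative of $-\alpha/D\in\mathcal M$.

*Step 3. We compute a residue.*

All indices now belong to class $1$. Replacing $f_j$ by $-f_j$ does not change (7), so we may assume from the outset that $\kappa_j>0$.

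If $\rho_j$ is irrational, then $f_j$ and $\rho_jf_j$ are $\mathbb Q$-independent modulo $\mathbb R$. The linear function

$$
\theta\mapsto\eta_j:=\theta(\rho_jf_j)-\rho_j\theta(f_j)
$$

is then not identically zero. Choose $\theta$ with $\eta_j\ne0$ for every such $j$. For complex $\varepsilon$, define

$$
\mathcal G(\xi,\varepsilon)=\sum_jc_j\tanh\big(\rho_jf_j(\xi)+\varepsilon\theta(\rho_jf_j)\big)\,\frac{\partial}{\partial\xi}\tanh\big(f_j(\xi)+\varepsilon\theta(f_j)\big).
$$

Its $m$-th derivative in $\varepsilon$ at $0$ is $\partial_\theta^mG_1$.

Among the indices with irrational $\rho_j$, let $j_0$ maximize $\kappa_j$. Define $\xi_0$ by $f_{j_0}(\xi_0)=\mathrm i\pi/2$. Let $\Gamma$ be a circle around $\xi_0$ whose closed disc contains no pole of any $\tanh f_j$ or $\tanh(\rho_jf_j)$, except possibly $\xi_0$. The function

$$
R(\varepsilon)=\frac1{2\pi\mathrm i}\oint_\Gamma\mathcal G(\xi,\varepsilon)\,d\xi
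$$

is holomorphic near $0$. By Step 2, its derivatives of order at least $L$ vanish at $0$. So $R$ is a polynomial.

We now evaluate $R$ term by term for small $\varepsilon$. If $\rho_j$ is rational, then $\theta(\rho_jf_j)=\rho_j\theta(f_j)$. Changing $\varepsilon$ only translates the $j$-th term in $\xi$, so its integral is constant.

If $\rho_j$ is irrational, the choice of $j_0$ gives

$$
0<\operatorname{Im}\rho_jf_j(\xi_0)<\operatorname{Im}f_j(\xi_0)\le\pi/2 .
$$

The $j$-th term is then holomorphic inside $\Gamma$ unless $f_j(\xi_0)=\mathrm i\pi/2$. Let $J_0\ni j_0$ be the set of indices with irrational $\rho_j$ for which this equality holds. For $j\in J_0$, the substitution $t=f_j+\varepsilon\theta(f_j)$ turns the term into $c_j\tanh(\rho_jt+\varepsilon\eta_j)\operatorname{sech}^2t\,dt$. The principal part of $\operatorname{sech}^2t$ at any of its poles $t_0$ is $-(t-t_0)^{-2}$. Therefore

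$$
R(\varepsilon)=\text{const}-\sum_{j\in J_0}c_j\rho_j\operatorname{sech}^2\Big(\frac{\mathrm i\pi\rho_j}{2}+\varepsilon\eta_j\Big).
$$

As a function of $\varepsilon\in\mathbb C$, each term $-c_j\rho_j\operatorname{sech}^2(\cdot)$ has double poles, with leading coefficient $c_j\rho_j/\eta_j^2>0$. These poles cannot cancel. So $R$ is not a polynomial, a contradiction. $\Box$

### 3.4 Proofs of Statements

#### 3.4.1 Proof of Theorem 3

Suppose an individual with an irrational bias is mobile, and take the arc of Lemma 1. Let $U$ be the $\mathbb Q$-span of $\mathbb R$ and of $u_j,\lambda_ju_j$ for $j\in J$. Put $z_j=\tanh(\lambda_ju_j)$. By (2),

$$
d_jz_j=\sum_{l\in J\cap\mathrm N_j}w_{jl}y_l+a_j\qquad(j\in J)
$$

with constants $a_j$. Since the weights are symmetric,

$$
\sum_{j\in J}d_jz_j\,\mathrm dy_j=\mathrm d\Big(\frac12\sum_{j\in J}\sum_{l\in J\cap\mathrm N_j}w_{jl}y_jy_l+\sum_{j\in J}a_jy_j\Big)\in\mathrm d\mathbb F. \tag{11}
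$$

Assume first that no irrational bias lies in $(1,2)$. Take $c_j=d_j$. For $b_j\le2$, take $f_j=u_j$ and $\rho_j=\lambda_j$. For $b_j>2$, take $f_j=-\lambda_ju_j$ and $\rho_j=-1/\lambda_j\in(0,1)$. In the latter case,

$$
z_j\,\mathrm dy_j=\tanh(\rho_jf_j)\,\mathrm d\tanh f_j+\mathrm d(y_jz_j).
$$

Thus (11) implies (7).

Assume instead that all irrational biases lie in $(1,2)$. Take $c_j=d_j$, $f_j=u_j$ and $\rho_j=-\lambda_j$. Then (7) is the negative of (11).

In both cases $\rho_j$ is irrational exactly when $b_j$ is, and every irrational $\rho_j$ lies in $(0,1)$. Lemma 3 shows that $b_j$ is rational for all $j\in J$, a contradiction. $\Box$

#### 3.4.2 Proof of Theorem 4

The first part is a dimension count of the kind used for transcendental powers in [13]. Let $\lambda=1-b$ be transcendental and suppose $\mathbb E$ is infinite. Take the arc of Lemma 1, and define $U$ as in the preceding proof. Renumber so that $u_1,\dots,u_m$ is a maximal subfamily of the $u_j$ that is $\mathbb Q$-independent modulo $\mathbb R$. Extend it to a basis of $U$ modulo $\mathbb R$.

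Every $y_j$ is algebraic over $\mathbb C(e^{u_1},\dots,e^{u_m})$. By (2), so is every $e^{\lambda u_j}$. Hence the $m$ forms

$$
\chi_j=\omega(\lambda u_j)-\lambda\omega(u_j)=e^{-\lambda u_j}\mathrm de^{\lambda u_j}-\lambda e^{-u_j}\mathrm de^{u_j}\qquad(j\le m)
$$

lie in the span $E$ of $\mathrm de^{u_1},\dots,\mathrm de^{u_m}$. Their coefficients on $\omega_1,\dots,\omega_m$ form a matrix $S-\lambda I$ with $S$ rational. This matrix is invertible because $\lambda$ is transcendental. By Lemma 2(ii), the $\chi_j$ are independent and so span $E$. Thus $\mathrm de^{u_1}\in W$. By Lemma 2(i), $u_1$ is constant, a contradiction.

For the second part let $\lambda=1/\sqrt2$, and take nodes $j$ and $\hat\jmath$ for $j\in\mathbb Z/8\mathbb Z$. Use unit weights, with $\mathrm N_j=\{\hat\jmath\}$ and $\mathrm N_{\hat\jmath}=\{j-1,j+1\}$. This network is strongly connected. Let $y_j=\tau(z_j)$ be as in Theorem 1, and put $y_{\hat\jmath}=\varphi_\lambda(y_j)$. Then (2) holds at $j$ by definition. It holds at $\hat\jmath$ because $\varphi_\lambda\circ\varphi_\lambda=\varphi_{1/2}$. $\Box$

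#### 3.4.3 Proof of Proposition 1

A definable set is infinite exactly when one of its coordinate projections contains an interval. Quantifying over the weights therefore shows that the set of biases in question is definable in $\mathbb R_{\exp}$. By Theorem 3 it is contained in $\mathbb Q$, so it is finite.

It remains to exclude $b>2$, where $\lambda=1-b<-1$. Write $(Py)_i=d_i^{-1}\sum_{j\in\mathrm N_i}w_{ij}y_j$. Consider a relatively open face containing an equilibrium, with free coordinates $y_i=\tanh u_i$ for $i\in I$. For $i\in I$ we have $|(Py)_i|<1$ on the whole face, since either $i$ has a neighbor in $I$ or $(Py)_i$ is constant. By Jensen's inequality,

$$
\sum_{j\in I}\Big|\frac{\partial}{\partial u_j}\operatorname{artanh}(Py)_i\Big|=\frac{\sum_jP_{ij}(1-y_j^2)}{1-(Py)_i^2}\le1 .
$$

So $u\mapsto\lambda^{-1}(\operatorname{artanh}(Py)_i)_{i\in I}$ is a contraction in the maximum norm. Its fixed points are the equilibria in the face. Each of the $3^n$ faces therefore contains at most one equilibrium. $\Box$

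#### 3.4.4 Proof of Proposition 2

The right side of (1) equals $A/(A+B)$, where

$$
A=w_{ii}x_i+x_i^b\mathbf s_i,\qquad B=w_{ii}(1-x_i)+(1-x_i)^b(d_i-\mathbf s_i).
$$

Here $A$ is nondecreasing and $B$ is nonincreasing in every opinion. So the update preserves order.

Let $\lambda=1-b$, let $P$ be as above, and apply $\varphi_\lambda$ coordinatewise. Call an interior point $y$ *rising* if $Py\ge\varphi_\lambda(y)$, and *falling* if $Py\le\varphi_\lambda(y)$. The trajectory of such a point is monotone and converges to an equilibrium. Since $\mathbb E$ is finite, an equilibrium $p$ is unstable if it is a limit of rising points $y>p$, or of falling points $y<p$.

If $b\ge1$, then $\varphi_\lambda$ is nonincreasing. So $p+\varepsilon\mathbf 1$ is rising for every interior equilibrium $p$ and small $\varepsilon>0$. All interior equilibria are then unstable, and the centroid $y=0$ is one of them.

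Let $b<1$. The map $\Psi(y)=\frac12\big(y+\varphi_{1/\lambda}(Py)\big)$ extends continuously to $[-1,1]^n$ and preserves the relation $<$. By connectivity, its fixed points are $\pm\mathbf 1$ and the interior equilibria.

We use the Dancer–Hess trichotomy [14]. If $p<q$ are fixed points of such a map and there is no other fixed point between them, then there is a two-sided orbit that either increases from $p$ to $q$ or decreases from $q$ to $p$. Interior points of an increasing orbit of $\Psi$ are rising, and those of a decreasing orbit are falling.

Let $q$ be a stable interior equilibrium. No orbit of $\Psi$ decreases from $q$, by stability. No orbit increases from $-\mathbf 1$ to $q$, since $\Psi^t(y)\to-\mathbf 1$ whenever $y\le-\frac12\mathbf 1$. Hence there is an interior equilibrium below $q$. Choose a maximal one, $p(q)$. By the trichotomy an orbit increases from $p(q)$ to $q$, so $p(q)$ is unstable.

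The assignment $q\mapsto p(q)$ is injective. Indeed, (2) and connectivity show that two distinct ordered interior equilibria differ in every coordinate. If $p(q)=p(q')=p$, we can therefore find a rising point $y>p$ below both $q$ and $q'$. Its trajectory converges to an equilibrium $\bar y$ with $p<\bar y\le q$ and $\bar y\le q'$. Maximality of $p$ gives $q=\bar y=q'$.

Finally, every point whose coordinates are all positive converges to $\mathbf 1$ [2, Theorem 1]. So the centroid is unstable and is not of the form $p(q)$. The unstable interior equilibria thus outnumber the stable ones. $\Box$

## 4 Conclusions

In undirected networks with biases in $(0,1]$, an individual can move along a continuum of equilibria exactly when its bias is rational. A common irrational bias makes the equilibrium set of every undirected network finite, and most interior equilibria are then unstable. On directed networks finiteness holds for common transcendental biases and can fail for algebraic irrational ones.

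The set of common biases that admit a continuum on some undirected network contains $1/2$, $1$, $3/2$ and $2$, and is contained in $\mathbb Q\cap(0,2]$. Determining it exactly remains open, as does the corresponding question for algebraic biases on directed networks.
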